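# Deciding Subsumption up to Translation of Invertible Attributes, and Rational Orbit Problems in Free Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality restrictions in the description logic CLASSIC compare chains of attributes. When attributes are invertible, two vocabularies can define each other in infinitely many ways, and one may ask whether a description subsumes another after *some* lossless translation of its attributes. We show that this is decidable for Basic CLASSIC without host values, when all attributes are invertible. The result rests on a theorem about finitely generated free groups. Given finitely many elements $u_i$ of one such group and rational subsets $L_i$ of another, one can decide whether some surjective (or injective, or bijective) homomorphism sends each $u_i$ into $L_i$. In particular, in every finite rank one can decide whether an automorphism takes a given element into a given finitely generated subgroup. This had been settled in rank two and for primitive elements. The proof gives a computable bound on the size of a smallest solution, but no useful complexity estimate.

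## 1. Introduction to Attribute Translations

A description logic specifies classes of objects by their properties, and its basic inference is *subsumption*: deciding whether one description is more general than another. In CLASSIC, a description may require two chains of single-valued *attributes* to lead to the same object. Borgida and Patel-Schneider (1994) decided subsumption in this language by turning descriptions into graphs and merging equally labelled edges. Their algorithm assumes that the two descriptions use the same attributes.

Independently written descriptions need not do so. Suppose that one account of a tournament uses two permutations of the seats, next and across, and describes a seat by

$$\mathsf{SEAT}\sqcap(\mathsf{next}\circ\mathsf{across}\circ\mathsf{next}\circ\mathsf{across}=\varepsilon),$$

where $\varepsilon$ is the empty chain. A second account uses step and swap, and contains the description $\mathsf{swap}\circ\mathsf{swap}=\varepsilon$. The second description subsumes the first if step is read as next, and swap as $\mathsf{next}\circ\mathsf{across}$. This translation loses nothing, since across can be recovered as $\mathsf{step}^{-1}\circ\mathsf{swap}$.

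By contrast, $\mathsf{swap}=\varepsilon$ subsumes $\mathsf{next}\circ\mathsf{next}=\varepsilon$ only if swap is read as an even power of next. No lossless translation does that.

We want to decide whether a suitable lossless translation exists. With ordinary attributes the only lossless translations are renamings. With two or more invertible attributes there are infinitely many, because chains form a free group and lossless translations are isomorphisms of free groups.

### 1.1 On the Decidability of Orbit Problems

The equalities in a description generate a subgroup of a free group $F$. Hence our question already contains the following one:

> Given $u\in F$ and a finitely generated subgroup $H\le F$, is there an automorphism $h$ of $F$ with $h(u)\in H$?

This is Problem F39(a) in the online problem list of Baumslag, Myasnikov, and Shpilrain (2002). To our knowledge it has remained open in ranks greater than two. Earlier algorithms alter the question in one of three ways.

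- *Prescribe the image exactly.* Whitehead (1936) decides whether an automorphism takes one element to another, and Gersten (1984) does the same for subgroups.

- *Allow arbitrary homomorphisms.* The problem is then one of solving equations in a free group (Makanin, 1982). This remains decidable when the unknowns are confined to rational subsets, that is, subsets given by finite automata (Diekert, Gutiérrez, & Hagenah, 2005).

- *Restrict the rank or the element.* Silva and Weil (2010) solve the problem in rank two, even for rational subsets. Clifford and Goldstein (2010) solve it when $u$ is primitive, that is, part of a basis.

The rank-two solution expresses "being a basis" by an equation. That route is closed in higher ranks, where the bases are not first-order definable (Kharlampovich & Myasnikov, 2013).

### 1.2 Outline

Our main result, Theorem 3, concerns any Boolean combination of conditions $h(u)\in L$, where $h$ is an unknown homomorphism between finitely generated free groups and each $L$ is rational. We decide whether there is a solution that is surjective, or injective, or bijective, or has an image of prescribed rank.

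Section 2 reduces subsumption up to translation to such conditions. Section 3 introduces graphs with a whole chain on each edge, and a weak form of edge merging, *subtraction*, that never creates a node. Section 4 shows that long labels can be shortened while everything derived by subtraction remains true. Section 5 handles the rest of the merging process and assembles the algorithm. The two parts fit together because subtraction alone accounts for all the equations between labels. The labels that remain afterwards can be changed independently of each other.

## 2. CLASSIC with Invertible Attributes

An *alphabet* is a finite set $A$ with an involution $a\mapsto\bar a$ that has no fixed points. We extend it to words by $\overline{a_1\cdots a_j}=\bar a_j\cdots\bar a_1$. Letters are attributes, $\bar a$ is the inverse of $a$, and words are attribute chains, applied from left to right.

**Definition 1** *Descriptions over $A$ are given by*

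$$C,D::=\mathsf{THING}\mid E\mid C\sqcap D\mid\forall w{:}C\mid u=v\mid\forall R{:}C\mid{\ge}j\,R\mid{\le}j\,R,$$

*where $E$ is a concept name, $R$ is a role, and $u,v,w\in A^*$. A possible world interprets concept names as subsets of a domain, roles as binary relations, and $a,\bar a$ as mutually inverse permutations.*

*Every object satisfies* THING*, and $\sqcap$ is intersection. An object satisfies $\forall w{:}C$ if its image under $w$ satisfies $C$, and $u=v$ if its images under $u$ and $v$ coincide. It satisfies $\forall R{:}C$ if all its $R$-fillers satisfy $C$, and ${\ge}j\,R$ (or ${\le}j\,R$) if it has at least (or at most) $j$ such fillers.*

*$D$* subsumes *$C$ if, in every world, each object satisfying $C$ satisfies $D$. A description that no object can satisfy is* incoherent.

This is Basic CLASSIC with the host realm removed and the attributes made invertible.

### 2.1 Chains and Free Groups

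A word is *reduced* if it has no factor $a\bar a$. A non-empty reduced word $w$ is never equal to $\bar w$. We write $F(A)$ for the free group in which $\bar a=a^{-1}$, and identify its elements with reduced words. Products of words are *literal* concatenations unless we say that they are taken in the group. Two chains agree in all worlds exactly when they are equal in $F(A)$.

**Definition 2** *A* translation *from $X$ to $A$ is a homomorphism $h:F(X)\to F(A)$. It acts on descriptions by replacing chains, and leaves concept names and roles alone. It is* lossless *if it is bijective.*

A subset of $F(A)$ is *rational* if it is the image of a regular language, and it is given by an automaton for that language. Finitely generated subgroups and their cosets are rational. A *rational constraint* on $h$ is a condition $h(u)\in L$, with $u\in F(X)$ and $L$ rational.

We use three published results.

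1. The reduced words of a rational subset form a regular language, for which an automaton can be computed (Benois, 1969).

2. The rank of a finitely generated subgroup of a free group is computable, and membership in it is decidable. A homomorphism between finitely generated free groups is injective exactly when its image has the same rank as its domain (see Stallings, 1983).

3. The existential theory of the integers with $0$, $1$, addition, order, and divisibility is decidable (Lipshitz, 1978; Bel'tyukov, 1980).

A congruence $\sim$ on $A^*$ is *standard* if it has finite index, $u\sim v$ implies $\bar u\sim\bar v$, the empty word and each letter form classes by themselves, and the reduced words are a union of classes.

A *basic* standard congruence, of index at most $(|A|+2)^2$, puts all non-reduced words in one class and groups reduced words of length at least two by their first and last letters. Intersect it with the syntactic congruences of finitely many regular languages and of their images under the involution. This computes a standard congruence for which each of these languages is a union of classes.

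### 2.2 Translating Subsumption to Rational Constraints

The following lemma adapts the structural test of Borgida and Patel-Schneider.

**Lemma 1** *From descriptions $C$ over $A$ and $D$ over $X$ one can compute a Boolean combination of rational constraints that holds of $h$ exactly when $h(D)$ subsumes $C$.*

**Proof:** Value restrictions distribute over $\sqcap$, and $\forall w{:}(u=v)$ is equivalent to $wu\bar v\bar w=\varepsilon$. So every description is equivalent to a conjunction of clauses

$$w=\varepsilon,\qquad\forall w{:}E,\qquad\forall w{:}{\ge}j\,R,\qquad\forall w{:}{\le}j\,R,\qquad\forall w{:}\forall R{:}C'.$$

This rewriting commutes with translation.

Let $H$ be generated by the words in the equality clauses of $C$. An object satisfying $C$ is fixed by $H$, so all chains in a coset $\gamma=Hw$ take it to the same object.

Collect the clauses of the other four kinds whose chain lies in $\gamma$. They give a set $\mathrm{atoms}(\gamma)$ of concept names. For each role they give bounds $\min(\gamma,R)$ and $\max(\gamma,R)$, and a conjunction $C(\gamma,R)$ of restrictions. The defaults are $\emptyset$, $0$, $\infty$, and THING, and only finitely many cosets have other values. Reset $\max(\gamma,R)$ to $0$ if $C(\gamma,R)$ is incoherent.

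If some minimum exceeds the corresponding maximum, then $C$ is incoherent and everything subsumes it. Otherwise $C$ is coherent, and it is subsumed by

- $v=\varepsilon$ iff $v\in H$;
- $\forall v{:}E$ iff $E\in\mathrm{atoms}(Hv)$;
- $\forall v{:}{\ge}j\,R$ iff $\min(Hv,R)\ge j$;
- $\forall v{:}{\le}j\,R$ iff $\max(Hv,R)\le j$;
- $\forall v{:}\forall R{:}D'$ iff $\max(Hv,R)=0$ or $D'$ subsumes $C(Hv,R)$.

These conditions are clearly sufficient. For coherence and necessity, take the right cosets of $H$ as objects, let attributes act by multiplication, and give each coset exactly its atoms. Give $\gamma$ any permitted finite number of $R$-fillers, each an instance of $C(\gamma,R)$ in its own disjoint world. The coset $H$ then satisfies $C$. If a listed condition fails, the fillers can be chosen to falsify the corresponding clause.

Coherence is thus decidable by recursion on the nesting of roles. Each listed condition depends on $v$ only through its membership in finitely many cosets. Recursion on the nesting of roles in $D$ yields the Boolean combination. ∎

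## 3. Word Graphs

The attribute edges of a description graph carry one letter each. We allow a whole word on an edge, so that a graph stays small when its attributes are translated.

**Definition 3** *A* word graph *has a finite set of nodes and a finite bag of edges $\langle p,w,q\rangle$, where $w$ is a reduced word. Its* size *is the larger of its numbers of nodes and edges. Each edge gives two* arcs*, $\langle p,w,q\rangle$ and $\langle q,\bar w,p\rangle$. A* walk *is a sequence of consecutive arcs, and its label is the concatenation of theirs.*

*A triple $\langle p,w,q\rangle$ is* valid *in $G$, written $G\models\langle p,w,q\rangle$, if $w$ equals, in $F(A)$, the label of some walk from $p$ to $q$. The* loop group *at a root $o$ is $\{w\in F(A):G\models\langle o,w,o\rangle\}$.*

The *labels* of a graph are those of its arcs, so they are closed under the involution.

### 3.1 Subtraction

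**Definition 4** *The triples* derivable *in $G$, written $G\vdash\langle p,w,q\rangle$, form the least set that contains the arcs and all $\langle p,\varepsilon,p\rangle$, and is closed under three rules:*

1. Reversal: *from $\langle p,u,q\rangle$ infer $\langle q,\bar u,p\rangle$.*
2. Composition: *from $\langle p,u,q\rangle$ and $\langle q,v,r\rangle$ infer $\langle p,uv,r\rangle$.*
3. Subtraction: *from $\langle p,u,q\rangle$ and $\langle p,uv,r\rangle$ infer $\langle q,v,r\rangle$.*

The products here are literal. Derivable triples are valid, but the converse fails.

Write $p\approx p'$ if a walk with empty label joins $p$ and $p'$. A *subtraction step* takes arcs $\langle p',u,q\rangle$ and $\langle p,uv,r\rangle$ of different edges, with $u\ne\varepsilon$ and $p\approx p'$, and replaces the second edge by $\langle q,v,r\rangle$.

A step preserves the size and the derivable triples, and it reduces the total length of the labels. So repeated steps end in an *irreducible* graph, to which none applies.

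**Lemma 2** *Let $G$ be irreducible. If two walks start at the same node and the label of the first is a prefix of that of the second, then the non-empty arcs of the first are an initial segment of those of the second. Moreover, $G\vdash\langle p,w,q\rangle$ iff $w$ is the label of a walk from $p$ to $q$.*

**Proof:** Consider two non-empty arcs with $\approx$-equivalent sources, one label being a prefix of the other. By irreducibility they belong to the same edge. The two arcs of that edge have different labels of equal length, so our arcs coincide. The first claim follows by induction.

It implies that the triples given by walks are closed under subtraction. They are plainly derivable and closed under the other two rules. ∎

### 3.2 Histories

Reducing a graph can take arbitrarily many steps. We show that the steps can be ordered so that only boundedly many words ever appear near the ends of edges.

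Fix a set of *short* words that contains $\varepsilon$ and is closed under factors and the involution. Other words are *long*. The *head* of a long word is its shortest long prefix. Edges and arcs are short or long according to their labels.

**Definition 5** *A* history *of $G$ is a sequence of graphs leading from $G$ to an irreducible graph by subtraction steps, grouped into moves of two kinds.*

- *A* local move *replaces the graph $S$ formed by the short edges with an irreducible graph $K$ obtained from $S$.*

- *A* long move *replaces a long arc $\langle p,w,r\rangle$ by $\langle q',v,r\rangle$, where $w=ukv$. Here $k$ labels a walk from $q$ to $q'$ in the graph $K$ of current short edges. Either $u=\varepsilon$ and $q=p$, or $\langle p',u,q\rangle$ is a long arc of another edge and $p'\approx p$.*

We keep this notation for moves throughout. For graphs of size at most $n$, put $N=4n(n+1)$.

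**Lemma 3** *Every word graph of size at most $n$ has a history with at most $N$ distinct short labels and at most $N$ distinct heads of long labels.*

**Proof:** We proceed in phases. A phase begins with a local move, which produces $K$. To *trim* a long arc is to subtract arcs of $K$ from it until this is impossible or its label becomes short.

First trim each long arc once. Then, as long as possible, subtract a long arc from another long arc and trim the remainder, counting this as one move. Start a new phase as soon as a long edge becomes short. There are at most $n+1$ phases, each with at most $4n$ short labels.

When a move changes an arc, the opposite arc keeps its source, and its label is replaced by a prefix. If it is still long, it keeps its head, and it remains trimmed if it was trimmed. Also, a long arc cannot be subtracted from a short one. Hence the graph is irreducible when the process stops.

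There are at most $2n$ heads at the start of a phase, and the initial trimming gives each arc at most one new head. In a later move, the head of $w$ is also the head of $u$, and the arc labelled $u$ remains. So from the end of the initial trimming until an edge becomes short, the set of current heads never loses a member. It never has more than $2n$ members. A phase therefore contributes at most $4n$ heads. ∎

A *relabelling* $\Phi$ maps labels to reduced words, commutes with the involution, and fixes $\varepsilon$. It is *safe* for $G$ if

$$G\vdash\langle p,\varepsilon,q\rangle\quad\text{implies}\quad\Phi(G)\models\langle p,\varepsilon,q\rangle.$$

The hypothesis here is derivability, while the conclusion is only validity.

**Lemma 4** *Let $\Phi$ be a relabelling defined on all labels in a history of $G$. It is safe for $G$ provided that*

*(a) for each local move, every edge of $\Phi(K)$ is valid in $\Phi(S)$; and*

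*(b) for each long move, $\Phi(K)\models\langle q,\ \Phi(u)^{-1}\Phi(w)\Phi(v)^{-1},\ q'\rangle$.*

**Proof:** We show by induction that every relabelled edge in the history is valid in $\Phi(G)$. Condition (a) handles local moves. Before a long move, $\langle p,\Phi(u),q\rangle$ and $\langle p,\Phi(w),r\rangle$ are valid. Together with (b), they make $\langle q',\Phi(v),r\rangle$ valid.

If $G\vdash\langle p,\varepsilon,q\rangle$, then by Lemma 2 these nodes are joined by empty edges in the last graph. The result follows. ∎

## 4. Shortening the Labels of a Word Graph

We construct safe relabellings in three situations: for long runs of one letter, for high powers of a word, and for labels without high powers. The functions $b_1,b_2,\ldots$ below are computable and depend only on the arguments shown.

### 4.1 Runs of a Single Letter

For a letter $\pi$, write $\pi^{-j}$ for $\bar\pi^j$. A *run* in a reduced word is a maximal non-empty factor of the form $\pi^j$ with $j\in\mathbb Z$.

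**Lemma 5** *There is a computable function $b_1$ with the following property. Let $G$ have size at most $n$, let $\pi$ be a letter, and let $d\ge1$. Then there is a function $f$ from positive integers to positive integers such that*

1. *$f(j)\le j$ and $f(j)\le b_1(n,d)$;*
2. *$f(j)=j$ if $j\le d$, while otherwise $f(j)>d$ and $f(j)\equiv j\pmod{d!}$;*
3. *replacing every run $\pi^{\pm j}$ by $\pi^{\pm f(j)}$ is safe for $G$.*

**Proof:** Let the short words be the powers of $\pi$, and take a history from Lemma 3. Let $\mathbf a=(a_1,\ldots,a_s)$ list the distinct positive lengths of its short labels and of the initial runs of its heads. Then $s\le2N$.

Let $\Lambda$ consist of the following statements about integer variables $z_0,z_1,\ldots,z_s$.

- "$z_i=j$", for $1\le j\le d$, and "$z_i>d$ and $z_i\equiv j\pmod{d!}$", for $0\le j<d!$.

- "$t$ is the weight of a walk from $q$ to $q'$ in $H$". Here $H$ is any graph of size at most $n$ with edge weights among $0,\pm z_1,\ldots,\pm z_s$, opposite arcs having opposite weights. The term $t$ is any sum of three of $0,\pm z_0,\ldots,\pm z_s$.

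This list is finite and computable from $n,d,s$. Each statement is existential in addition, order, and divisibility. Indeed, the second kind is false unless $q$ and $q'$ lie in one component. If they do, choose a spanning tree of that component. Let $t_0$ be the weight of the tree path from $q$ to $q'$, and let $t_1,t_2,\ldots$ be the weights of the fundamental cycles. The statement says that $t=t_0+\sum_i y_i$ for some integers $y_i$ with $t_i\mid y_i$.

For $j>0$, let $\Lambda(j)$ be the set of statements true of $(j,\mathbf a)$. For each set that arises, choose the least $j$ giving it, and call these numbers $j_1,j_2,\ldots$. Let $\Psi$ be the conjunction of all the $\Lambda(j_i)$, with a separate variable replacing $z_0$ in each. Then $(\mathbf a,j_1,j_2,\ldots)$ is a positive solution of $\Psi$. Moreover, $\Psi$ belongs to a finite list computable from $n$ and $d$.

For each formula on this list, we can compute finitely many positive solutions such that every positive solution is componentwise at least one of them. Ask whether some positive solution is not above any found so far. This is an existential question, so it is decidable. If the answer is yes, search for such a solution and repeat. The process stops by Dickson's lemma. Let $b_1(n,d)$ be the largest entry found.

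Choose one of these solutions, $(\mathbf a',j_1',j_2',\ldots)$, below $(\mathbf a,j_1,j_2,\ldots)$. Put $f(a_i)=a_i'$. For any other $j$, put $f(j)=j_i'$, where $\Lambda(j)=\Lambda(j_i)$. Property 1 holds.

Every statement of $\Lambda$ true of $(j,\mathbf a)$ is now true of $(f(j),\mathbf a')$. When $j=a_i$, this is because $\Lambda$ is closed under substituting $z_i$ for $z_0$. Property 2 follows, as does condition (a) of Lemma 4.

For condition (b), extend $f$ to an odd function on $\mathbb Z$. In a long move, write $u=u^\circ\pi^\alpha$ and $v=\pi^\beta v^\circ$ with $|\alpha|$ and $|\beta|$ maximal. Each of these two numbers is zero or some $a_i$.

The word $k$ is reduced and is a product of short labels, so it is a power of $\pi$. Hence $w=u^\circ\pi^\gamma v^\circ$, where $\pi^\gamma$ is empty or a run, and $\gamma-\alpha-\beta$ is the weight of a walk from $q$ to $q'$ in $K$. This is a statement of $\Lambda$. Therefore $f(\gamma)-f(\alpha)-f(\beta)$ is the weight of such a walk in the relabelled $K$, which is condition (b). ∎

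### 4.2 Powers of a Word

The *positions* of a word $y$ are the numbers $0,\ldots,|y|$, thought of as its ends and the gaps between its letters. A word of even length *fits* at a position of $y$ if, when its midpoint is placed there, the two words agree wherever they overlap.

**Lemma 6** *There is a computable function $b_2$ with the following property. Let $G$ have size at most $n$, and let $\sim$ be standard of index at most $d$. Suppose that some label contains the $b_2(n,d)$-th power of a non-empty word. Then there is a safe relabelling with $\Phi(w)\sim w$ that lengthens no label and shortens at least one.*

**Proof:** Suppose that a label contains an $e$-th power, with $e\ge4$. We may take its base to be a word that is not a proper power. The lexicographically least cyclic shift $\rho$ of that word is *unbordered*: no non-empty proper prefix of it is also a suffix. The label contains $\rho^{e-1}$.

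Distinct occurrences of $\rho$ or $\bar\rho$ never overlap. Two occurrences of the same word would give a border. An overlap of $\rho$ with $\bar\rho$ would give a non-empty reduced word $y=\bar y$.

Take a new letter $\pi$. Let $\widehat w$ be obtained from $w$ by replacing with $\pi$ each occurrence of $\rho$ that is the middle of $\rho\rho\rho$, and likewise for $\bar\rho$ and $\bar\pi$. This encoding preserves reducedness and commutes with the involution. We will add boundedly many edges to the encoded graph and then apply Lemma 5.

Let the short words be those of length less than $3|\rho|$, and take a history from Lemma 3. Encoding does not change short words. Let $y$ be a short label or a head. Two positions of $y$ where $\rho\rho$ fits are at least $|\rho|$ apart, since otherwise the factor between them is a border. So there are at most eight positions where $\rho\rho$ or $\bar\rho\bar\rho$ fits.

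For every node $q$, every such $y$, and every prefix $y_1$ ending at one of these positions, add new nodes $z,z',z''$ and edges

$$\langle q,y_1,z\rangle,\quad\langle z,\rho,z'\rangle,\quad\langle z,\pi,z'\rangle,\quad\langle z,\bar\rho,z''\rangle,\quad\langle z,\bar\pi,z''\rangle.$$

Call $z$ a *switch*. Let $G^+$ consist of the encoded edges of $G$ and these additions. Its size is at most a computable $n^+$ depending only on $n$.

We claim that the encoding of every edge in the history is derivable in $G^+$. Local moves preserve this claim. For a long move, we already have $\langle p,\widehat w,r\rangle$, $\langle p,\widehat u,q\rangle$, and the edges of $K$. It suffices to derive $\langle p,\widehat uk\widehat v,r\rangle$, since we can then subtract $\langle p,\widehat uk,q'\rangle$.

The word $\widehat uk\widehat v$ is obtained from $\widehat w$ by decoding those occurrences whose surrounding cube lies inside neither $u$ nor $v$. We decode them from left to right.

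Suppose that we have derived $\langle p,s\pi t,r\rangle$, where the displayed letter is the next to be decoded; the case of $\bar\pi$ is the same. If $\langle p,s,z\rangle$ is derivable for a switch $z$, two subtractions give $\langle z',t,r\rangle$, and composition gives $\langle p,s\rho t,r\rangle$. The occurrence starts at the midpoint of a square $\rho\rho$ in $w$, so $\rho\rho$ fits at that position in any factor containing it. There are three cases.

1. *It starts in $u$.* Its cube extends past the end of $u$. So the remaining suffix $u_2$ of $u$ has length less than $2|\rho|$, and $\widehat u=su_2$. The word $\bar u_2$ is a prefix of the head of $\bar u$, and there is an edge $\langle q,\bar u_2,z\rangle$ to a switch. Reversal and subtraction give $\langle p,s,z\rangle$.

2. *It starts in $k$.* Then $s=\widehat uk_1y_1$, where $k_1$ labels an initial part of the walk in $K$ and $y_1$ is a prefix of the next label. Composition gives $\langle p,s,z\rangle$ for the corresponding switch.

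3. *It starts in $v$.* Its cube begins before $v$. So $s=\widehat uky_1$ for a prefix $y_1$ of $v$ shorter than $\rho$. This is a prefix of a short label or of a head, and composition applies again.

This proves the claim. By Lemma 2, every triple $\langle p,\varepsilon,q\rangle$ derivable in $G$ is derivable in $G^+$.

Apply Lemma 5 to $G^+$. The added edges do not change, because $f(1)=1$. Now substitute $\rho$ for $\pi$, which preserves validity. Any excursion into the added edges then has trivial label in $F(A)$, so those edges can be deleted.

We obtain a safe relabelling of $G$ that replaces certain factors $\rho^{\pm j}$ by $\rho^{\pm f(j)}$. In a monoid with at most $d$ elements, property 2 of $f$ makes the $j$-th and $f(j)$-th powers equal. Thus $\Phi(w)\sim w$, and in particular $\Phi(w)$ is reduced.

No label is lengthened. Some encoded label contains $\pi^{e-3}$, so a label is shortened if we take $e=b_2(n,d)=b_1(n^+,d)+4$. ∎

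### 4.3 Labels without High Powers

We now examine a graph at many scales. At each scale we extract a bounded tuple of words. Two scales must give tuples with the same behaviour, and the shorter tuple can then stand in for the longer.

**Lemma 7** *There is a computable function $b_3$ with the following property. Let $G$ have size at most $n$, let $\sim$ be standard of index at most $d$, and suppose that no label contains the $e$-th power of a non-empty word. Then there is a safe relabelling with*

$$\Phi(w)\sim w\qquad\text{and}\qquad|\Phi(w)|\le b_3(n,d,e)+|w|/2.$$

**Proof:** Every label in a history is a factor of a label of $G$. In any such factor,

$$\text{two occurrences of a non-empty word }y\text{ start more than }|y|/e\text{ apart,}\tag{1}$$

since otherwise $y$ has a period of at most $|y|/e$ and contains an $e$-th power.

*Scales.* For $\ell\ge1$, let the short words be those of length less than $2\ell$, and fix a history from Lemma 3. Its heads and their inverses are the *anchors*. There are at most $2N$ of them, each of length $2\ell$.

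A *cut* of a label is the midpoint of an occurrence of an anchor in it. Cuts divide the label into *pieces*. A short label is a single piece. In a long label $w$, the first cut is at $\ell$ and the last is at $|w|-\ell$, so the first and last pieces are halves of anchors. By (1), each anchor occurs at most $e|w|/(2\ell)$ times in $w$. Hence

$$\text{a label }w\text{ has at most }1+Ne|w|/\ell\text{ pieces.}\tag{2}$$

Let $Y_0$ consist of $\varepsilon$, the short labels, and the halves of anchors. A position of $y\in Y_0$ is a *mark* if it is an end of $y$ or some anchor fits there.

Suppose that $y\ne\varepsilon$ and an anchor fits at a position $i\le|y|/2$. Then the first $\lceil|y|/2\rceil$ letters of the anchor's second half occur in $y$, starting at $i$. By (1), this happens for at most $e+1$ positions. The positions $i\ge|y|/2$ are symmetric. Thus $y$ has at most $2+4N(e+1)$ marks.

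Let $Y$ consist of all factors of words in $Y_0$ that lie between two marks, not necessarily consecutive. It contains $Y_0$ and is closed under the involution.

Choose $m$, computable from $n$ and $e$, that bounds $|Y|$. Make it large enough also to bound the number of nodes obtained when a graph of size at most $n+2$, labelled in $Y_0$, is subdivided at all marks. List $Y$, with repetitions, as an $m$-tuple $\mathbf y(\ell)$. Its entries have length less than $2\ell$, and $m$ does not depend on $\ell$.

*Types.* A *pattern* is a set of edges whose nodes and labels are taken from $\{1,\ldots,m\}$. For an $m$-tuple $\mathbf y$ of reduced words, $H[\mathbf y]$ is the word graph obtained from a pattern $H$ by replacing each label $i$ with $y_i$.

The *type* of a reduced word $w$ over $\mathbf y$ consists of its $\sim$-class and the set

$$\{(H,p,q):H[\mathbf y]\models\langle p,w,q\rangle\}.$$

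The *profile* of $\mathbf y$ consists of the sequence of types of its entries and the set of types of all reduced words. The number of possible profiles is at most a computable $P$ depending on $m$ and $d$.

By Benois's theorem, the reduced words of any given type form a computable regular language. We can therefore compute a non-decreasing function $\lambda(\ell)\ge2\ell$ with this property: over any tuple with entries shorter than $2\ell$, each realized type is realized by a word of length at most $\lambda(\ell)$. Here we take the maximum over all alphabets with at most $d$ letters and all congruences of index at most $d$.

Put $\ell_0=1$ and $\ell_{i+1}=2Ne\lambda(\ell_i)$. There are $i<j\le P$ for which $\mathbf y(\ell_i)$ and $\mathbf y(\ell_j)$ have the same profile. From now on, the history, the pieces, and $Y$ are those of the larger scale $\ell=\ell_j$.

*The relabelling.* Let $\phi$ send each entry of $\mathbf y(\ell_j)$ to the corresponding entry of $\mathbf y(\ell_i)$. One-edge patterns record which entries are equal or mutually inverse. So $\phi$ is well defined on $Y$ and commutes with the involution.

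For a piece $w\notin Y$, let $\phi(w)$ be a shortest word whose type over $\mathbf y(\ell_i)$ is that of $w$ over $\mathbf y(\ell_j)$. The type of a word determines that of its inverse, and $w\ne\bar w$, so we can choose $\phi(\bar w)=\overline{\phi(w)}$.

For every word graph $H$ with at most $m$ nodes and labels in $Y$, and every $w$ in the domain of $\phi$, we now have

$$H\models\langle p,w,q\rangle\quad\text{implies}\quad\phi(H)\models\langle p,\phi(w),q\rangle.\tag{3}$$

Define $\Phi(w)$ by applying $\phi$ to each piece of $w$. Then $\Phi(w)\sim w$, so $\Phi(w)$ is reduced. Also $\Phi$ commutes with the involution, because the anchors are closed under it. By (2),

$$|\Phi(w)|\le\lambda(\ell_i)\,(1+Ne|w|/\ell_j)\le\lambda(\ell_P)+|w|/2.$$

Put $b_3(n,d,e)=\lambda(\ell_P)$.

*Safety.* Condition (a) of Lemma 4 follows from (3). For (b), consider a long move with $w=ukv$. Let $u^+$ be the last piece of $u$, or $\varepsilon$ if $u=\varepsilon$. Let $v^-$ be the first piece of $v$, which is $v$ itself if $v$ is short.

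If $u$ is long, the cuts of $w$ at positions up to $|u|-\ell$ are exactly the cuts of $u$. The symmetric statement holds for $v$. The pieces of $w$ are therefore:

- those of $u$ except the last;
- some pieces $c_1,\ldots,c_t$ with product $u^+kv^-$;
- those of $v$ except the first.

Consequently, in $F(A)$,

$$\Phi(u)^{-1}\Phi(w)\Phi(v)^{-1}=\phi(u^+)^{-1}\,\phi(c_1)\cdots\phi(c_t)\,\phi(v^-)^{-1}.\tag{4}$$

Add to $K$ two new nodes $z,z'$ and edges $\langle z,u^+,q\rangle$ and $\langle q',v^-,z'\rangle$. Subdivide every edge at its marks, obtaining a graph $H$ with at most $m$ nodes and labels in $Y$.

The word $u^+kv^-$ labels a walk from $z$ to $z'$ in $H$. Every cut of $w$ along this walk falls at a mark, because the anchor responsible for the cut fits there. Hence each of $c_1,\ldots,c_t$ labels a walk between nodes of $H$. Applying (3) to each gives

$$\phi(H)\models\langle z,\phi(c_1)\cdots\phi(c_t),z'\rangle.$$

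Next apply (3) to a single subdivided edge with distinct endpoints. This shows that, for $y\in Y_0$, the word $\phi(y)$ equals in $F(A)$ the product of the images of its segments. We may therefore undo the subdivision in $\phi(H)$. Removing the two added edges shows that the right side of (4) is valid from $q$ to $q'$ in $\Phi(K)$, as required. ∎

The last two lemmas combine into the result that we need.

**Theorem 1** *There is a computable function $b_4$ with the following property. Let $w_1,\ldots,w_n$ be reduced words, let $G$ have size at most $n$ and edges labelled by some of them, and let $\sim$ be standard of index at most $d$. If $\sum_i|w_i|>b_4(n,d)$, there is a relabelling $\Phi$, defined on all the $w_i$, such that*

1. *$\Phi(w_i)\sim w_i$ for every $i$;*
2. *$\sum_i|\Phi(w_i)|<\sum_i|w_i|$;*
3. *$G\vdash\langle p,w_i,q\rangle$ implies $\Phi(G)\models\langle p,\Phi(w_i),q\rangle$.*

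**Proof:** For each node $p$ and index $i$, add an edge $\langle p,w_i,z_{p,i}\rangle$ to a new node. The enlarged graph has size at most $n'=n+n^2$. If $G\vdash\langle p,w_i,q\rangle$, the enlarged graph derives $\langle z_{p,i},\varepsilon,q\rangle$. The added edges do not affect validity between old nodes, so every relabelling safe for the enlarged graph has property 3.

Let $e=b_2(n',d)$. If some $w_i$ contains the $e$-th power of a non-empty word, use Lemma 6. Otherwise use Lemma 7, taking $b_4(n,d)=2n\,b_3(n',d,e)$. ∎

## 5. The Decision Procedure

Subtraction is too weak to show, in general, that a set of words generates the whole group. That needs the full folding process of Stallings (1983), which creates a node where two labels diverge. We can control full folding when there are no equations between the labels.

### 5.1 Graphs with Independent Labels

In the next lemma, edges with equal labels may receive different new labels.

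**Lemma 8** *There is a computable function $b_5$ with the following property. Let $G$ be a connected rooted word graph of size at most $n$, and let $\sim$ be standard of index at most $d$. Each edge can be given a $\sim$-equivalent label of length at most $b_5(n,d)$, so that the loop group keeps its rank, and remains $F(A)$ if it was $F(A)$.*

**Proof:** Empty edges keep their labels, and we may contract them. While two different arcs leave a node with the same first letter, perform the applicable step below. All words displayed are non-empty.

1. For different edges $\langle p,u,q\rangle$ and $\langle p,u,r\rangle$, delete one and identify $q$ with $r$.

2. For $\langle p,u,q\rangle$ and $\langle p,uv,r\rangle$, replace the second by $\langle q,v,r\rangle$.

3. For different edges $\langle p,uv_1,q\rangle$ and $\langle p,uv_2,r\rangle$, where $v_1$ and $v_2$ begin differently, use a new node $z$ and replace them by $\langle p,u,z\rangle$, $\langle z,v_1,q\rangle$, and $\langle z,v_2,r\rangle$.

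4. For a loop $\langle p,uv\bar u,p\rangle$, where $v$ and $\bar v$ begin differently, use a new node $z$ and replace it by $\langle p,u,z\rangle$ and $\langle z,v,z\rangle$.

Each step reduces the total label length. So the process ends in a *folded* graph, in which the arcs leaving each node begin with different letters.

The graphs stay small. A new node has arcs beginning with three different letters, and no step removes a letter from the set of first letters at a node. Let $V,E$ be the current numbers of nodes and edges, and $V_0,E_0$ the initial ones. Then $2E\ge3(V-V_0)$. No step increases $E-V$, so $V-V_0\ge E-E_0$. Thus $E\le3E_0\le3n$, and $V\le3n+1$ by connectedness.

In each step, every old label is a product of at most three new labels. Give the later graph any labels whatever, and define those of the earlier graph by these products. The two graphs then have the same loop group.

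The *shape* of a rooted graph is obtained by replacing its labels with their $\sim$-classes. Up to isomorphism, the number of shapes that can occur is at most a computable $Q$ depending on $n$ and $d$. Delete the steps between repetitions of a shape, so that fewer than $Q$ steps remain.

Give the last graph shortest representatives of its classes, which have length less than $d$. Then undo the remaining steps. Since $\sim$ is a congruence compatible with the involution, each graph receives its original shape. We obtain new labels for $G$ of length at most $b_5(n,d)=3^Qd$.

The last graph is still folded, because non-empty reduced words $u,v$ begin differently exactly when $\bar uv$ is reduced. In a folded graph, walks without backtracking have reduced labels. So its loop group has rank $E-V+1$ under either labelling.

If that group was $F(A)$, every letter labelled a loop at the root. Letters form classes by themselves, so these loops are unchanged. ∎

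### 5.2 A Bound on Smallest Solutions

**Theorem 2** *From $X$, $A$, elements $u_1,\ldots,u_t\in F(X)$, and a standard congruence $\sim$ on $A^*$, one can compute a number $b$ with the following property. For every homomorphism $h:F(X)\to F(A)$ there is a homomorphism $h'$ such that*

1. *$|h'(x)|\le b$ for all $x\in X$;*
2. *$h'(u_i)\sim h(u_i)$ for all $i$;*
3. *the images of $h$ and $h'$ have the same rank, and $h'$ is surjective if $h$ is.*

**Proof:** Discard any $u_i$ equal to the identity, and introduce a generator for each prefix of length at least two of the others. This presents $F(X)$ by finitely many relations $x_1x_2x_3=1$, where the $x_j$ are generators or their inverses. Each $u_i$ is now a generator or the inverse of one.

Form an unlabelled graph $\Delta$ with a root $o$ and a loop at $o$ for each generator. For each relation, add a node and three edges $s_1,s_2,s_3$ from $o$ to it. A labelling $\tau$ of $\Delta$ by reduced words is *consistent* if, for each relation, the equations

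$$\tau(x_1)=\tau(s_1)\overline{\tau(s_2)},\qquad\tau(x_2)=\tau(s_2)\overline{\tau(s_3)},\qquad\tau(x_3)=\tau(s_3)\overline{\tau(s_1)}\tag{5}$$

hold literally. We write $\Delta[\tau]$ for the labelled graph and $|\tau|$ for the total length of its edge labels.

A consistent labelling defines a homomorphism on $F(X)$ whose image is the loop group of $\Delta[\tau]$. Conversely, three reduced words with product $1$ always factor as in (5). So $h$ comes from a consistent labelling $\sigma$ over $A$.

A *lift* is a pair $(\tau,g)$, where $\tau$ is a consistent labelling over some alphabet $B$ and $g:B^*\to A^*$ is a monoid morphism commuting with the involution, such that

- $g(\tau(x))\sim\sigma(x)$ for every edge $x$; and
- $\Delta[g\tau]$ and $\Delta[\sigma]$ have the same loop group.

The pair $(\sigma,\mathrm{id})$ is a lift. Choose a lift with $|\tau|$ least. We normalize it, bound $\tau$, and finally replace $g$.

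*Normalizing the lift.* Reduce $\Delta[\tau]$ to an irreducible graph by subtraction steps. Name each non-empty arc of the result by a new letter, giving opposite arcs inverse letters. Call the graph labelled by these names $\Delta_1$; its empty edges remain empty.

Undo the subtraction steps, giving each restored arc the concatenation of the two new labels involved. This produces a labelling $\tau_1$ of $\Delta$ over the new letters.

Let $g_1$ replace each new letter by the label it names. Then $g_1\tau_1=\tau$. So the words $\tau_1(x)$ are reduced, and $|\tau_1|\le|\tau|$. Each $\tau_1(x)$ lists the non-empty arcs of a walk between the endpoints of $x$. The two sides of each equation in (5) therefore describe walks from $o$ with the same old label. By Lemma 2 they list the same arcs, so $\tau_1$ is consistent.

Thus $(\tau_1,gg_1)$ is also a least lift. Renaming it $(\tau,g)$, we have the following.

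- Each letter of $B$ labels exactly one arc of $\Delta_1$, and all other arcs are empty. In particular, $|B|$ is at most twice the number of edges of $\Delta$.
- $\Delta[\tau]$ reduces to $\Delta_1$ by subtraction steps, so each graph derives all edges of the other.
- Each letter of $B$ occurs in a label of $\Delta[\tau]$, so its image under $g$ is reduced.

*Bounding $\tau$.* Let $\sim'$ be the intersection of the basic standard congruence on $B^*$ with the relation $g(u)\sim g(v)$. It is standard, and its index is at most a computable $d'$.

Let $G$ be the disjoint union of $\Delta[\tau]$, of $\Delta_1$, and of a two-edge path for the right side of each equation in (5). List the words $\tau(x)$, the letters of $B$, and one or more copies of $\varepsilon$. We can make the length $n'$ of the list a computable number that also bounds the size of $G$.

Suppose that $|\tau|>b_4(n',d')$. Apply Theorem 1 and put $\tau'=\Phi\tau$. Since $\Phi$ fixes letters and $\varepsilon$, we have $|\tau'|<|\tau|$ and $\Phi(\Delta_1)=\Delta_1$.

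Each two-edge path derives the left side of its equation, so $\tau'$ satisfies (5) in $F(B)$. Both sides are $\sim'$-equivalent to reduced words and are therefore reduced. Hence the equations hold literally.

Theorem 1 also shows that every edge of $\Delta_1$ is valid in $\Delta[\tau']$, and conversely. So $\Delta[\tau']$, $\Delta_1$, and $\Delta[\tau]$ have the same loop group in $F(B)$, and their images under $g$ have the same loop group in $F(A)$. Finally, $g(\tau'(x))\sim g(\tau(x))$.

Thus $(\tau',g)$ is a shorter lift, a contradiction. We conclude that $|\tau|\le b_4(n',d')$.

*Replacing $g$.* Let $d$ be the index of $\sim$, and apply Lemma 8 to the connected graph $g(\Delta_1)$. Each letter of $B$ labels exactly one arc, so the new labels define a morphism $g'$. For each letter $a$, we have $g'(a)\sim g(a)$ and $|g'(a)|\le b_5(n',d)$.

Put $\sigma'=g'\tau$. Then $\sigma'(x)\sim\sigma(x)$ for every edge $x$, so these words are reduced. The labelling $\sigma'$ is consistent because $\tau$ is. Its loop group is that of $g'(\Delta_1)$. This has the same rank as the image of $h$, and is $F(A)$ if $h$ is surjective.

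The homomorphism defined by $\sigma'$ has all three properties, with $b=b_4(n',d')\,b_5(n',d)$. ∎

### 5.3 The Algorithm and Its Correctness

**Algorithm 1 (Translation Algorithm)** *The input is a Boolean combination of rational constraints $h(u_i)\in L_i$, and one requirement on $h$: that it be surjective, injective, or bijective, or that its image have a given rank.*

1. *Compute a standard congruence for which the reduced words of each $L_i$ are a union of classes.*
2. *Compute the bound $b$ of Theorem 2.*
3. *Test every homomorphism with $|h(x)|\le b$ for all $x\in X$. Answer "yes" iff one of them meets the constraints and the requirement.*

**Theorem 3** *For finitely generated free groups $F(X)$ and $F(A)$, it is decidable whether a given Boolean combination of rational constraints is satisfied by a surjective homomorphism $F(X)\to F(A)$. The same holds for injective homomorphisms, for isomorphisms, and for homomorphisms whose image has a given rank.*

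**Proof:** The steps of Algorithm 1 are effective by Section 2.1, and a positive answer exhibits a solution. Conversely, let $h$ be a solution and take $h'$ from Theorem 2. Property 2 preserves the truth value of each constraint, and property 3 preserves each of the four requirements. By property 1, the algorithm tests $h'$. ∎

Both questions of Section 1 are now answered.

**Corollary 1** *In a free group of any finite rank, it is decidable whether some automorphism maps a given element into a given rational subset. It is also decidable whether some automorphism maps one given finitely generated subgroup into another.*

**Proof:** Take $X=A$ in Theorem 3. For the second claim, use one constraint for each generator of the first subgroup. ∎

**Corollary 2** *Given finitely many descriptions $C_i$ over $A$ and $D_i$ over $X$, in the language of Definition 1, it is decidable whether some lossless translation $h$ satisfies a given Boolean combination of the conditions "$h(D_i)$ subsumes $C_i$".*

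**Proof:** Combine Lemma 1 with Theorem 3. ∎

## 6. Summary, Related Work, and Conclusions

We have shown that rational constraints on a homomorphism of finitely generated free groups remain decidable when the homomorphism must be surjective, injective, or bijective. This decides subsumption up to lossless translation of the subsumer, for Basic CLASSIC with invertible attributes and no host values. It also decides whether the automorphic orbit of an element meets a rational subset.

The closest earlier results are the rank-two theorem of Silva and Weil (2010) and the theorem of Clifford and Goldstein (2010) on primitive elements in subgroups, which Dicks (2014) reworked. Corollary 1 removes both restrictions.

Theorem 3 also contains two other known algorithms. Singleton constraints give the monomorphism problem of Ciobanu and Ould Houcine (2010). Constraints $h(u)=1$ give Razborov's (1985) test for whether a finitely presented group maps onto a given free group. Both can now be combined with arbitrary rational constraints.

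Several ideas in the proof come from the theory of word equations.

- Bounding the powers in a shortest solution, and then using that bound to obtain a finite search, is the plan of Makanin (1977).
- Cutting at occurrences of boundedly many words of a given length follows Plandowski (2004) and Diekert, Gutiérrez, and Hagenah (2005).
- Our lifts are analogous to the principal solutions of Lentin (1972). Closure under subtraction is a graph version of the hulls used in the defect theorem (Berstel, Perrin, Perrot, & Restivo, 1979).
- Degtyarev, Matiyasevich, and Voronkov (1996) used addition and divisibility for entailments over a single unary function.
- The computation of finitely many lowest solutions in Lemma 5 is the method of Valk and Jantzen (1985).

The additional ingredients are the bounded histories of Lemma 3, their transfer to shorter labels, and the separation of subtraction from the remaining folds. Together they keep control of the subgroup that a solution generates.

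The result has limits. The bounds are computable, but we have not estimated them, and the algorithm is not practical. The requirement of surjectivity or rank applies to the image of the whole homomorphism. We do not decide systems that impose separate generation requirements on several subsets of the unknowns. For the same reason, Corollary 2 does not cover problems in which translated descriptions occur both as subsumers and as subsumees.
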